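\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\rm\bf Remark}[section]

\newcommand{\U}{{\mathcal U}}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Unif}{\textnormal{Unif}}
\allowdisplaybreaks

\begin{document}

\title{Uncorrelatedness sets on a three-term geometric progression via Rolle's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uncorrelatedness set of random variables $X$ and $Y$ records the pairs $(j,k)\in\N^2$ for which $X^j$ and $Y^k$ have zero covariance. Turan, Ostrovska and \"Ozban proved that, if $X$ and $Y$ are uniform on $\{\alpha,\alpha\beta,\alpha\beta^2\}$, $\alpha>0$, $\beta>1$, then four distinct points of this set on a line $k=mj$, $m\neq1$, force independence. Their proof expands a Vandermonde-type determinant into a fivefold sum. Here the expansion is replaced by the computation of one second derivative. The argument covers arbitrary marginals on the same three values and every non-vertical line of slope other than $0,\pm1$. Their sharpness theorem and their two determinant formulas also receive short proofs. An example shows that the conclusion can fail when the three values are not in geometric progression.
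\end{abstract}

{\bf Keywords}: Uncorrelatedness set, independence, discrete distribution, Rolle's theorem, Vandermonde-type determinant

{\bf 2010 MSC:} 60E05, 62H20, 15A15

\section{Introduction and preliminaries}

Zero correlation is a much weaker property than independence, and many examples separating the two are collected in \cite{counter}. One way to measure the gap is to ask which powers of two random variables are uncorrelated.

\begin{definition}\cite{proc}
For random variables $X$ and $Y$ with all moments finite, the {\it uncorrelatedness set} is
$$\U(X,Y)=\{(j,k)\in\N^2:\ \E[X^jY^k]=\E[X^j]\,\E[Y^k]\}.$$
\end{definition}

Without restrictions on the distributions, this set can be arbitrary. The cases of prescribed marginals and of bounded variables were studied by Ostrovska \cite{proc,jmaa}. For variables with finitely many values, finitely many points of $\U(X,Y)$ may already imply independence. For three values, the square $\{1,2\}^2$ suffices, see \cite[Theorem 6.1]{pena}.

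Turan, Ostrovska and \"Ozban \cite{TOO} examined uniform marginals on three points. Their main result on independence, \cite[Theorem 3.5]{TOO}, concerns the set
$$S=\{\alpha,\alpha\beta,\alpha\beta^2\},\qquad \alpha>0,\quad\beta>1.$$
It states that $X,Y\sim\Unif\,S$ are independent as soon as $\U(X,Y)$ has four distinct points on a line $k=mj$ with $m\neq1$. To prove it, they write $m$ as a fraction and show that a $4\times4$ determinant is non-zero by expanding it into a fivefold sum, with the help of two auxiliary identities.

In this work, the theorem is derived from the factor theorem and Rolle's theorem alone. Counting zeros by differentiation is a classical idea. It underlies Descartes' rule of signs for real exponents and the non-vanishing of generalized Vandermonde determinants at distinct positive nodes, see \cite{laguerre} and \cite[Part Five, Chapter 1]{PS}, and either of these results could replace the expansion in \cite{TOO}. Neither they nor the induction that proves them are needed below. The exponents that occur come in two consecutive pairs, $0,1$ and $m,m+1$, so a second derivative removes the first pair and reduces the other to a linear equation.

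Let $X$ and $Y$ take values in $S$, with any joint distribution. Write $X=\alpha\beta^{\xi}$ and $Y=\alpha\beta^{\eta}$, where $\xi,\eta\in\{0,1,2\}$, and put
$$Q(u,v)=\E[u^\xi v^\eta]-\E[u^\xi]\,\E[v^\eta].$$
The coefficient of $u^rv^s$ in this polynomial is $\Prob(\xi=r,\eta=s)-\Prob(\xi=r)\Prob(\eta=s)$, so $Q=0$ exactly when $X$ and $Y$ are independent. Since $Q$ has degree at most two in each variable and $Q(1,v)=Q(u,1)=0$, it factors as $Q=(u-1)(v-1)L$, where
\begin{equation}\label{L}
L(u,v)=y_1+y_2u+y_3v+y_4uv.
\end{equation}
The covariance of $X^j$ and $Y^k$ equals $\alpha^{j+k}Q(\beta^j,\beta^k)$. Hence, for $j,k\in\N$,
\begin{equation}\label{crit}
(j,k)\in\U(X,Y)\quad\Longleftrightarrow\quad L(\beta^j,\beta^k)=0.
\end{equation}
For uniform marginals, this criterion is equation (2.3) of \cite{TOO}, obtained there from the table of joint probabilities by a change of unknowns.

\begin{remark}\label{real}
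Up to a constant factor, every non-zero $L$ of the form \eqref{L} comes from dependent $X,Y\sim\Unif\,S$. Indeed, the coefficients $d_{rs}$ of $(u-1)(v-1)L$ have zero row and column sums, so one may take $\Prob(\xi=r,\eta=s)=\frac19+\varepsilon d_{rs}$ with a small $\varepsilon>0$. This is needed only for constructing examples.
\end{remark}

Section \ref{sec:sets} proves the main theorem and then its sharpness. Section \ref{sec:det}, on which nothing else depends, gives a short derivation of the determinant formulas of \cite{TOO}. Section \ref{sec:op} discusses other supports and closes with an open problem.

\section{Collinear points of uncorrelatedness sets}\label{sec:sets}

The following statement contains \cite[Theorem 3.5]{TOO} as the case of uniform marginals and $n=0$, in which $m$ is necessarily positive.

\begin{theorem}\label{main}
Let $X$ and $Y$ take values in $\{\alpha,\alpha\beta,\alpha\beta^2\}$, where $\alpha>0$ and $\beta>1$. If $\,\U(X,Y)$ contains four distinct points of a line $k=mj+n$, where $m,n\in{\mathbb R}$ and $m\notin\{-1,0,1\}$, then $X$ and $Y$ are independent.
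\end{theorem}

\begin{proof}
By \eqref{crit}, the function
$$f(u)=L(u,\beta^nu^m)=y_1+y_2u+\beta^n(y_3u^m+y_4u^{m+1}),\qquad u>0,$$
has four distinct zeros $u=\beta^j$. By Rolle's theorem, $f'$ has at least three positive zeros, and
$$f''(u)=m\beta^nu^{m-2}\big[(m-1)y_3+(m+1)y_4u\big]$$
has at least two. The bracket is linear in $u$, so it vanishes identically, and $y_3=y_4=0$. Now $f$ itself is linear, whence $y_1=y_2=0$. Thus $Q=0$, and $X$ and $Y$ are independent.
\end{proof}

\begin{remark}
Every excluded line is a true exception. By Remark \ref{real}, the polynomials $uv-\beta^n$, $v-\beta^n$, $v-\beta^nu$ and $u-\beta^n$ give dependent $X,Y\sim\Unif\,S$ for which $\U(X,Y)$ consists of all points of $\N^2$ on the lines $j+k=n$, $k=n$, $k=j+n$ and $j=n$, respectively. Compare \cite[Theorems 2.6, 2.11 and Lemma 2.8]{TOO}.
\end{remark}

The next result, \cite[Theorem 3.6]{TOO}, shows that three points are not enough. Its proof becomes short once the variables in $L$ are separated. For an integer $m\geqslant2$, the function $\beta^m-\beta-1-\beta^{-1}$ increases strictly from $-2$ to $\infty$ on $[1,\infty)$. Denote its zero by $\beta_0$. This is the only root of $\beta^{m+1}-\beta^2-\beta-1$ in $(1,\infty)$.

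\begin{theorem}\label{sharp}
Let $m\geqslant2$ be an integer, $\alpha>0$ and ${\mathcal A}=\{(1,m),(2,2m),(3,3m)\}$.
\begin{enumerate}
\item[(i)] If $\beta\geqslant\beta_0$, then $\U(X,Y)={\mathcal A}$ for some $X,Y\sim\Unif\{\alpha,\alpha\beta,\alpha\beta^2\}$.
\item[(ii)] For each integer $k>4m$, there are $\beta\in(1,\beta_0)$ and $X,Y\sim\Unif\{\alpha,\alpha\beta,\alpha\beta^2\}$ with ${\mathcal A}\cup\{(4,k)\}\subseteq\U(X,Y)\neq\N^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $q=\beta^m$ and apply Remark \ref{real} to
$$L(u,v)=\beta(u-\beta)(v-q^3)-q(v-q)(u-\beta^3).$$
On the lines $u=\beta^3$ and $v=q^3$, the only zero of $L$ is $(\beta^3,q^3)$. Off these lines, $L(u,v)=0$ means $R_\beta(u)=R_q(v)$, where, for $w>1$,
$$R_w(u)=\frac{w(u-w)}{u-w^3}=w+\frac{w^2(w^2-1)}{u-w^3}.$$
The map $R_w$ is injective and decreases on each side of $w^3$. Also, $R_w(w)=0$ and $R_w(w^2)=-1$. Hence, for every $\beta>1$, the points of $\U(X,Y)$ with $j\leqslant3$ are exactly those of ${\mathcal A}$. In particular, $\U(X,Y)\neq\N^2$.

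(i) If $\beta\geqslant\beta_0$ and $j\geqslant4$, then
$$\beta<R_\beta(\beta^j)\leqslant R_\beta(\beta^4)=\beta+1+\beta^{-1}\leqslant q.$$
On the other hand, $R_q(v)<R_q(0)=1/q$ for $0<v<q^3$, and $R_q(v)>q$ for $v>q^3$. So no point with $j\geqslant4$ belongs to $\U(X,Y)$.

(ii) The difference
$$R_\beta(\beta^4)-R_q(\beta^k)=\beta+1+\beta^{-1}-\beta^m\,\frac{\beta^k-\beta^m}{\beta^k-\beta^{3m}}$$
is continuous in $\beta>1$. As $\beta\to1^+$, it tends to $3-(k-m)/(k-3m)$, which is positive because $k>4m$. At $\beta_0$ it equals $q-R_q(\beta^k)<0$. It therefore vanishes at some $\beta\in(1,\beta_0)$, and then $(4,k)\in\U(X,Y)$.
\end{proof}

\section{The related determinants}\label{sec:det}

Although Section \ref{sec:sets} uses no determinants, the formulas of \cite[Theorems 3.3 and 3.4]{TOO} are of separate interest. Both follow from one column reduction. For an increasing tuple of non-negative integers $e=(e_0,\dots,e_N)$, write
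$$|e|=e_0+\dots+e_N,\qquad V_e(x_0,\dots,x_N)=\det\big(x_i^{e_l}\big)_{i,l=0}^N.$$
The lemma below is the classical branching rule for Schur polynomials \cite[Section I.5]{mac}. Its proof by elementary operations is also known, see, for example, \cite{proctor}, and is included for completeness.

\begin{lemma}\label{branch}
For $N\geqslant1$,
$$V_e(x_0,\dots,x_N)=\prod_{i=1}^N(x_i-x_0)\sum_f x_0^{|e|-|f|-N}\,V_f(x_1,\dots,x_N),$$
where $f=(f_1,\dots,f_N)$ runs over the integer tuples with $e_{l-1}\leqslant f_l<e_l$ for all $l$.
\end{lemma}

\begin{proof}
For $l=N,\dots,1$, in this order, subtract $x_0^{e_l-e_{l-1}}$ times column $l-1$ from column $l$. The top row becomes $(x_0^{e_0},0,\dots,0)$, and the entry in position $(i,l)$, $i,l\geqslant1$, becomes
$$x_i^{e_l}-x_0^{e_l-e_{l-1}}x_i^{e_{l-1}}=(x_i-x_0)\sum_{f_l=e_{l-1}}^{e_l-1}x_0^{e_l-1-f_l}x_i^{f_l}.$$
Expand along the top row, take $x_i-x_0$ out of row $i$, and use linearity in each column.
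\end{proof}

Set $\sigma_k(z,t)=\sum_{i=0}^kz^{k-i}t^i$ and $\Delta=(y-x)(z-x)(t-x)(z-y)(t-y)(t-z)$.

\begin{theorem}
For integers $1\leqslant m<n$, the determinants $F_{m,n}=V_{(0,1,m,n)}(x,y,z,t)$ and $G_{m,n}=V_{(0,m,n,m+n)}(x,y,z,t)$ satisfy
$$F_{m,n}=\Delta\sum_{j=0}^{m-2}\sum_{k=0}^{n-m-1}\sum_{r=0}^{j}\sum_{s=j+1}^{m+k-1}x^{n-3-j-k}y^{m+j+k-r-s-1}(zt)^r\sigma_{s-r-1}(z,t)$$
and
\begin{multline*}
G_{m,n}=\Delta\sum_{k=m}^{n-1}\sum_{j=0}^{m-1}\sum_{p=0}^{m-1}\sum_{s=k-p}^{n-1}\sum_{r=0}^{k-j-1}x^{2m+n-3-k-p-j}y^{n+k-2-r-s}\\
\times(zt)^{j+r}\sigma_{p+s-j-r-1}(z,t).
\end{multline*}
\end{theorem}

\begin{proof}
Since $V_{(g_1,g_2)}(z,t)=(t-z)(zt)^{g_1}\sigma_{g_2-g_1-1}(z,t)$, two applications of Lemma \ref{branch} give
$$V_e(x,y,z,t)=\Delta\sum_{f,g}x^{|e|-|f|-3}y^{|f|-|g|-2}(zt)^{g_1}\sigma_{g_2-g_1-1}(z,t),$$
the sum being over
$$e_0\leqslant f_1<e_1\leqslant f_2<e_2\leqslant f_3<e_3,\qquad f_1\leqslant g_1<f_2\leqslant g_2<f_3.$$
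For $G_{m,n}$, write $f=(j,k,n+p)$ and $g=(j+r,p+s)$. For $F_{m,n}$ with $m\geqslant2$, write $f=(0,j+1,m+k)$ and $g=(r,s)$. In each case the inequalities become the stated limits of summation. Finally, $F_{1,n}$ has two equal columns, and its sum is empty.
\end{proof}

\section{Concluding remarks and an open problem}\label{sec:op}

Theorem \ref{main} shows that uniformity plays no role in the four-point property. The assumption on the values, in contrast, cannot be dropped.

\begin{proposition}
There are $c\in(1,4)$ and dependent $X,Y\sim\Unif\{\frac14,1,c\}$ such that $(j,2j)\in\U(X,Y)$ for $j=1,2,3,4$.
\end{proposition}

\begin{proof}
Put $a=\frac14$, $[j]_w=1+w+\dots+w^{j-1}$ and $C_j=[j]_c/[j]_a$. For $c\geqslant1$, the sequence $C_j$ increases strictly, since $C_{j+1}$ is a weighted mean of $C_j$ and $(c/a)^j>C_j$. Consider the cross-ratio
$$\rho(w_1,w_2,w_3,w_4)=\frac{(w_2-w_1)(w_4-w_3)}{(w_3-w_1)(w_4-w_2)}$$
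and the continuous function $\delta(c)=\rho(C_1,C_2,C_3,C_4)-\rho(C_2,C_4,C_6,C_8)$ on $[1,4]$.

For $c=4$, one has $C_j=4^{j-1}$, so $\delta(4)=\frac4{25}-\frac{16}{289}>0$. For $c=1$, one has $C_j=j/[j]_a$, while $C_{2j}$ is a constant multiple of $j/[j]_{a^2}$. The cross-ratio of the numbers $j/[j]_w$, $j=1,2,3,4$, is
$$\frac{1+2w+3w^2}{2(1+w)^2(2+w)},$$
so $\delta(1)=\frac6{25}-\frac{776}{3179}<0$. Fix $c\in(1,4)$ with $\delta(c)=0$. Then a fractional linear map sends $C_j$ to $C_{2j}$ for $j=1,2,3,4$. Clearing its denominator gives a non-zero $L$ of the form \eqref{L} with $L(C_j,C_{2j})=0$ for these $j$.

Let $g$ and $h$ be the functions on $\{a,1,c\}$ with values $(-1,1,0)/(1-a)$ and $(0,-1,1)/(c-1)$, respectively. For a small $\varepsilon>0$, set
$$\Prob(X=s,Y=t)=\tfrac19+\varepsilon\big(y_1g(s)g(t)+y_2h(s)g(t)+y_3g(s)h(t)+y_4h(s)h(t)\big).$$
The marginals are uniform because $g$ and $h$ have zero sums. The variables are dependent because $g$ and $h$ are linearly independent and $L\neq0$. As $\sum_sg(s)s^j=[j]_a$ and $\sum_sh(s)s^j=[j]_c$, the covariance of $X^j$ and $Y^k$ is $\varepsilon[j]_a[k]_aL(C_j,C_k)$, which vanishes at the four required points.
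\end{proof}

This leaves the problem of describing the triples $0<a<b<c$ for which four points of $\U(X,Y)$ on a line $k=mj$, $m\neq1$, always make $X,Y\sim\Unif\{a,b,c\}$ independent. The present paper does not decide this for the triple $\{1,2,3\}$, which was singled out in \cite[Section 4]{TOO}.

\end{document}
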